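# The Multiterminal Path-Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a common generalization of the path-matching problem of Cunningham and Geelen and the disjoint paths problem of Mader. The terminals of a graph are divided into any number of classes. They are to be joined in pairs by disjoint paths, each running between different classes, so that the remaining vertices have a perfect matching. We solve this problem in randomized polynomial time, by means of a Pfaffian in characteristic two. The algorithm allows polynomially bounded weights, matroid constraints represented in characteristic two, and non-zero paths over any group of exponent two. For every other group the problem is NP-complete. We also prove an exchange theorem for the optimal weights, classify the tractable demand graphs (assuming RP ≠ NP), and show that with three classes the feasible terminal sets may be representable only in characteristic two.

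## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices, let $T\subseteq V$ be a set of *terminals*, and put $R=V\setminus T$. A *$T$-path* is a path with distinct ends in $T$ and all internal vertices in $R$. Suppose first that $T$ is divided into two classes. Cunningham and Geelen [8] asked for disjoint $T$-paths that link the two classes and leave a graph with a perfect matching. They gave a min-max theorem, a polyhedral description and a polynomial-time algorithm, and they related the problem to submatrices of the matrix of Tutte [25]. Combinatorial algorithms came later through even factors [21], [24], and Harvey [13] gave a fast randomized one.

Now suppose that $T$ is divided into many classes. Mader [19] determined the maximum number of disjoint $T$-paths with ends in different classes, and Lovász [18] reduced this problem to matroid matching. Fast randomized algorithms appear in [5], [22]. Chudnovsky et al. [7] extended Mader's theorem to non-zero paths in group-labelled graphs, and that problem is solvable in polynomial time for every group [6]. None of these results imposes a condition on the vertices missed by the paths.

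Here we combine the two problems. Let $\Gamma$ be a group. A *labelling* gives each oriented edge $(u,v)$ an element $\gamma(u,v)\in\Gamma$, with $\gamma(v,u)=\gamma(u,v)^{-1}$. The label $\gamma(P)$ of a path is the ordered product of the labels along it, and $P$ is *non-zero* if $\gamma(P)$ is not the identity. We write abelian groups additively.

A *path-matching* $K$ consists of vertex-disjoint non-zero $T$-paths, together with a perfect matching of the vertices of $R$ that they miss. We denote by $X(K)$ the set of ends of its paths, and call $K$ *perfect* if $X(K)=T$. The sets $X(K)$ are the *feasible* sets. As in [8], the vector $\psi^K\in\mathbf Z^E$ is 1 on the edges of the paths, 2 on the edges of the matching, and 0 elsewhere. The *weight* of $K$ with respect to $c\in\mathbf R^E$ is $c\psi^K$. Notice that $\psi^K$ determines $K$, and that its entry sum $\psi^K(E)$ is at most $n$.

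Classes of terminals are the main special case. Assign distinct vectors of $\mathbf Z_2^m$ to the classes. Let $\lambda_v$ be the vector of the class of $v$ for $v\in T$, let $\lambda_v=0$ for $v\in R$, and label each edge $uv$ by $\lambda_u+\lambda_v$. A $T$-path from $s$ to $t$ then has label $\lambda_s+\lambda_t$, so it is non-zero exactly when its ends lie in different classes. No terminals gives perfect matching, and two classes give the perfect path-matchings of [8]. We know of no earlier efficient algorithm for three classes.

### The classification theorem

A finitely generated group in which every element satisfies $g^2=1$ is isomorphic to some $\mathbf Z_2^m$. For such groups we assume that labels are given as binary vectors, and $m$ may be part of the input.

**Theorem 1.1** *Consider the problem of deciding whether a $\Gamma$-labelled graph has a perfect path-matching.*

*(a) If $g^2=1$ for all $g\in\Gamma$, then the problem is solvable in randomized polynomial time, with one-sided error. In particular, this holds for any number of classes of terminals.*

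*(b) If $g^2\ne1$ for some $g\in\Gamma$, then the problem with labels in $\{1,g,g^{-1}\}$ is NP-complete, even when every component of $G[R]$ is a triangle.*

So the group, which has no effect on tractability in [6], becomes decisive once the remaining vertices must be matched. Part (b) is proved in Section 4. Part (a) follows from an algebraic formula, which we describe next.

### The Pfaffian

Let $F$ be a field of characteristic two, and suppose that the labels lie in its additive group. Orientations are then irrelevant, and we write $\gamma_e$ for the label of $e$. Any finite field of characteristic two with at least $2^m$ elements contains a copy of $\mathbf Z_2^m$.

A matrix is *alternating* if it is skew-symmetric with zero diagonal. We write $M[I]$ for the principal submatrix of $M$ on $I$. In characteristic two, the Pfaffian $\operatorname{Pf}M$ of an alternating matrix is the sum, over all partitions of its index set into pairs, of the product of the corresponding entries. It satisfies $\det M=(\operatorname{Pf}M)^2$.

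Let $R'=\{v':v\in R\}$ be a copy of $R$, and take an indeterminate $x_e$ for each edge. Define an alternating matrix $A$, indexed by $V\cup R'$, as follows. For each edge $e=uv$,

$$A_{uv}=\gamma_ex_e,\qquad A_{uv'}=x_e\ \ (\text{if }v\in R),\qquad A_{u'v}=x_e\ \ (\text{if }u\in R).$$

The transposed entries have the same values, and all other entries are zero. We abbreviate $\prod_e x_e^{\psi_e}$ to $x^\psi$.

**Theorem 1.2** *Let the labels lie in a field of characteristic two. Then for every $X\subseteq T$,*

$$\operatorname{Pf}A[X\cup R\cup R']=\sum_{K:\,X(K)=X}\Big(\prod_{P\text{ a path of }K}\gamma(P)\Big)\,x^{\psi^K}.\tag{1}$$

Theorem 1.2 is proved in Section 3. The monomials in (1) are distinct and their coefficients are non-zero. Hence the Pfaffian is non-zero if and only if $X$ is feasible.

**Proof of Theorem 1.1(a) from Theorem 1.2:** Choose a finite field $F$ of characteristic two with at least $\max(2^m,4n)$ elements. Such fields, and their extensions of prescribed degree, can be constructed in polynomial time [23]. Substitute independent uniform elements of $F$ for the $x_e$, and answer yes if $A$ becomes nonsingular.

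If there is no perfect path-matching, the answer is always no. Otherwise $\operatorname{Pf}A$ is a non-zero polynomial of degree at most $n$, so it vanishes with probability at most $n/|F|\le1/4$. ∎

The test is a single determinant of order at most $2n$. It therefore takes $O(n^\omega)$ field operations, where $\omega>2$ is any exponent attainable for matrix multiplication.

Several ingredients have precedents. Random substitution for matching problems is due to Lovász [17]. Cancelling a circuit against its reversal in characteristic two is a device of Björklund [1]. Two coordinates per vertex are used in the reductions of path packing to linear matroid parity (see [28]), and Hirai and Iwamasa [14] describe the rank of matrices with $2\times2$ blocks by paths and circuits in a bipartite graph. The parity reductions work with forests, and place no condition on the vertices outside the paths. The matrix $A$ forces those vertices to be matched.

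### Algorithms

We can add weights, and a constraint on the set of terminals used. Let $C$ be an alternating matrix indexed by $T$, and let $X_0\subseteq T$. A set $X\subseteq T$ is *admissible* if $C[X\triangle X_0]$ is nonsingular, where the empty matrix counts as nonsingular. These sets form a linear delta-matroid in the sense of Bouchet [3]. For example, $C=0$ and $X_0=T$ admit only the set $T$.

**Theorem 1.3** *Suppose that the labels lie in $\mathbf Z_2^m$, that $C$ is given over a finite field of characteristic two, and that $c$ is integral with $|c_e|\le W$. There is a randomized algorithm, polynomial in the input size and $W$, that with probability at least $3/4$ finds a maximum-weight path-matching $K$ with $X(K)$ admissible, if there is one. The same holds for finding one of prescribed weight.*

**Proof of Theorem 1.3 from Theorem 1.2:** We join $A$ to $C$ by a standard construction (compare [16]), and extract coefficients as in [4].

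Index $C$ by a new copy $\{t^*:t\in T\}$ of $T$, and take one more index $t^\circ$ for each $t\in X_0$. Starting from the direct sum of $A$ and $C$, put symmetric entries 1 in position $tt^*$ for $t\notin X_0$, and in positions $tt^\circ$ and $t^\circ t^*$ for $t\in X_0$. Call the result $\hat A$.

Consider a pairing that contributes to $\operatorname{Pf}\hat A$, and let $X$ be the set of terminals paired within $A$. Then $X$ determines which new entries are used, and $t^*$ is paired within $C$ exactly when $t\in X\triangle X_0$. Therefore

$$\operatorname{Pf}\hat A=\sum_{X\subseteq T}\operatorname{Pf}C[X\triangle X_0]\;\operatorname{Pf}A[X\cup R\cup R'].$$

By (1), the monomials of this polynomial are precisely the $x^{\psi^K}$ with $X(K)$ admissible.

Replace $x_e$ by $x_ez^{c_e}$. The Pfaffian becomes $\sum_w f_w(x)z^w$, where $|w|\le nW$, and $f_w\neq0$ if and only if there is a solution of weight $w$. Since the characteristic is two,

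$$\det\hat A=\sum_w f_w(x)^2z^{2w}.$$

Extend the field of $C$ to a field $F$ with at least $\max(2^m,\ 4nW+2,\ 4n(|E|+1))$ elements. After a random substitution for $x$, we recover all the coefficients by interpolation from $4nW+1$ non-zero values of $z$. Any given non-zero $f_w$ is missed with probability at most $n/|F|$. This finds the optimal weight $w$, or tests a prescribed one.

Now consider the edges in turn. Delete an edge whenever a fresh test shows that a solution of weight $w$ remains without it. With probability at least $3/4$, all $|E|+1$ tests are correct. In that case the final graph contains a solution $K$, and it contains no other edges, since any such edge would have been deleted. We read $K$ from its components. ∎

### Exchange

Given $c\in\mathbf R^E$, let $\mu(X)$ be the maximum weight of a path-matching with $X(K)=X$. Put $\mu(X)=-\infty$ if $X$ is not feasible.

**Theorem 1.4** *Suppose that the labels lie in $\mathbf Z_2^m$. If $X$ and $Y$ are feasible and $s\in X\triangle Y$, then there exists $t\in(X\triangle Y)\setminus\{s\}$ such that*

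$$\mu(X)+\mu(Y)\le\mu(X\triangle\{s,t\})+\mu(Y\triangle\{s,t\}).$$

Thus the feasible sets, if there are any, form an even delta-matroid, and $\mu$ is a valuation of it. For Mader's paths without the matching condition, the delta-matroid property was established by Wahlström [26]. Section 4 shows that Theorem 1.4 fails, even for $c=0$, over every group covered by Theorem 1.1(b).

We say that a family of subsets of $T$ is *representable* over a field if it is the family of admissible sets for some $X_0$ and some alternating $C$ over that field. The algebraic theory of two classes works in characteristic zero. The next result shows that this cannot be extended to three.

**Theorem 1.5** *There is an instance with thirteen vertices and three classes whose family of feasible sets is not representable over any field of characteristic different from two.*

### Partial path-matchings

There is also an analogue of the independent path-matchings of [8]. A *partial path-matching* consists of vertex-disjoint paths and matching edges, subject to three conditions:

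- Each path has at least one edge, and its internal vertices lie in $R$.
- Each path with both ends in $T$ is non-zero.
- Each matching edge has both ends in $R$.

Vertices may be left uncovered, and paths may end in $R$. The vector $\psi^K$ is defined as before.

**Theorem 1.6** *Let the labels lie in a field of characteristic two. Then the rank of $A$ is twice the maximum of $\psi^K(E)$ over partial path-matchings $K$.*

For labels in $\mathbf Z_2^m$, this maximum too can be computed in randomized polynomial time.

These results fall short of a full extension of [8] in three respects. The algorithms are randomized, their running time depends polynomially on $W$ rather than on $\log W$, and we have no combinatorial min-max theorem or polyhedral description. We leave these as open problems.

## 2 Applications

This section shows which earlier problems are included, and treats two further path problems.

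### Disjoint paths

A vertex $r\in R$ can be made *optional*, as follows. Add two terminals $r_1,r_2$ and edges $rr_1$, $rr_2$, $r_1r_2$. Label $rr_1$ and $r_1r_2$ by a non-zero element of $\mathbf Z_2^m$, and label $rr_2$ by zero.

In a path-matching that covers $r_1$ and $r_2$, these terminals must be joined to each other. Indeed, if the edge $r_1r_2$ is not used, then both of their paths contain $r$. Both ways of joining them are non-zero, so the gadget absorbs $r$ or leaves it, as needed.

Making every vertex of $R$ optional removes the matching condition. We recover Mader's problem, and the problem of non-zero paths over $\mathbf Z_2^m$. Labelling every edge by $1\in\mathbf Z_2$ gives paths of odd length.

We can also maximize the number of paths, with any chosen set of optional vertices. Let $X_0$ be the set of gadget terminals. Let $C$ have entry 1 between distinct original terminals, and 0 elsewhere. A set of $2k$ elements has an odd number of pairings, so the admissible sets are the unions of $X_0$ with even sets of original terminals. Now let $c_e$ be the number of original terminals on $e$, and apply Theorem 1.3.

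The exchange theorem shows how the optimal weight depends on the number of paths.

**Corollary 2.1** *Suppose that the labels lie in $\mathbf Z_2^m$, and let $w_k$ be the maximum weight of a path-matching with $k$ paths. If $w_{k-1}$ and $w_{k+1}$ are finite, then $w_{k-1}+w_{k+1}\le2w_k$.*

**Proof:** Choose sets $X$ and $Y$ attaining $w_{k-1}$ and $w_{k+1}$, with $|X\triangle Y|$ as small as possible. Take $s\in Y\setminus X$, and let $t$ be given by Theorem 1.4.

If $t\in X\setminus Y$, then the exchange preserves both cardinalities, so both new sets are optimal. But $X\triangle\{s,t\}$ is closer to $Y$ than $X$ is, a contradiction. Hence $t\in Y\setminus X$, and both new sets have size $2k$. ∎

### Basic path-matchings and matroid parity

Let a matroid on $T$ be represented in characteristic two by a matrix $(I,D)$, whose identity columns are indexed by $X_0$. Put

$$C=\begin{pmatrix}0&D\\D^{\mathsf T}&0\end{pmatrix}.$$

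Then $X$ is admissible if and only if $D[X_0\setminus X,\,X\setminus X_0]$ is square and nonsingular, that is, if and only if $X$ is a basis.

With two classes and the direct sum of two such matroids, we obtain the basic path-matchings of [8]. With $R=\emptyset$ and $G$ a perfect matching of non-zero edges, we obtain matroid parity. Theorem 1.3 therefore contains both problems, for matroids represented over a common finite field of characteristic two.

The second example also shows that the representation cannot be replaced by an independence oracle, since general matroid parity needs exponentially many oracle calls [15].

### Demand graphs

Fix a simple graph $H$ without isolated vertices. In the *$H$-path-matching problem* the terminals are coloured by vertices of $H$. We must cover $T$ by disjoint $T$-paths, each joining two colours adjacent in $H$, so that the remaining vertices have a perfect matching.

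**Theorem 2.2** *If $H$ is complete multipartite, then the $H$-path-matching problem is solvable in randomized polynomial time. Otherwise it is NP-complete.*

**Proof:** In the first case the parts of $H$ define classes, and Theorem 1.1(a) applies.

Otherwise, $H$ has an edge $ac$ and a third vertex $b$ adjacent to neither end. Let $d$ be a neighbour of $b$. Even, Itai and Shamir [11] proved the following problem NP-complete: given an undirected graph, vertices $s_1,t_1,s_2,t_2$ and integers $k_1,k_2$, decide whether there are $k_1$ paths from $s_1$ to $t_1$ and $k_2$ paths from $s_2$ to $t_2$, all edge-disjoint. We may assume that each $k_i$ is at most the number of edges.

Attach $k_i$ pendant edges to each of $s_i$ and $t_i$, and form the line graph. Take the pendant edges at $s_1,t_1,s_2,t_2$ as terminals of colours $a,c,b,d$, respectively. Make every other vertex optional, colouring its two gadget terminals $a$ and $c$.

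In any solution, each terminal of colour $b$ is joined to one of colour $d$. This uses all terminals of colour $d$, so every other path joins $a$ to $c$. Gadget terminals are joined to each other, and the remaining paths yield the required edge-disjoint paths. Conversely, edge-disjoint paths give disjoint paths in the line graph, and the gadgets absorb the unused vertices. ∎

### Two prescribed paths

The hardness in Theorem 2.2 uses many terminals. With four terminals we may even prescribe the pairing. The proof is that of Björklund and Husfeldt [2] for shortest two disjoint paths, with their loops omitted. A related problem in bipartite graphs is solved deterministically in [12].

**Theorem 2.3** *Given four distinct vertices $s_1,t_1,s_2,t_2$ of a graph, one can decide in randomized polynomial time whether there are disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ whose deletion leaves a graph with a perfect matching.*

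**Proof:** Let $T$ consist of the four vertices, and let $\pi_1,\pi_2,\pi_3$ be its three pairings, with $\pi_1$ the prescribed one. Consider the partitions of $V$ into two paths realizing $\pi_i$, some matching edges, and some circuits. Give such a partition the term $2^qx^\psi$, where $q$ is its number of circuits, and $\psi$ is 2 on its matching edges and 1 on its other edges. Let $Z_i\in\mathbf Z[x]$ be the sum of these terms.

Write $\pi_i=\{I,J\}$. Let $p_i$ be the permanent of the matrix with rows $R\cup I$ and columns $R\cup J$, whose entries are $x_{uv}$ on edges and zero elsewhere. Its terms consist of two directed paths from $I$ to $J$, together with directed circuits. A directed circuit of length two is a matching edge, and a longer circuit has two orientations. Hence $p_i$ is the sum of the two polynomials $Z_j$ with $j\ne i$, and

$$p_2+p_3-p_1=2Z_1.$$

Modulo 4, this is twice the sum of $x^\psi$ over the solutions.

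We finish by isolation [20]. Put $x_e=z^{w_e}$, with the $w_e$ independent and uniform in $\{1,\dots,4|E|\}$. Suppose that a solution exists. As a function of one $w_e$, the minimum of $w\psi$ over solutions is concave with slopes in $\{0,1,2\}$, so it has at most two breakpoints. Two minimizers can differ on $e$ only at a breakpoint. The minimizer is therefore unique with probability at least $1/2$, and then $2Z_1$ remains non-zero modulo 4.

By [2], the permanent of a matrix over $\mathbf Z_4[z]$ can be computed in time polynomial in its order and the degrees of its entries. ∎

## 3 Proofs of algebraic theorems

We first prove Theorem 1.2, and then deduce the exchange theorem and the rank formula from it.

**Proof of Theorem 1.2:** A pairing of $X\cup R\cup R'$ can contribute only if each of its pairs has the form $uv$ or $uv'$ for an edge $uv$ of $G$. Erase the primes. We obtain a multiset of edges of $G[X\cup R]$ in which the vertices of $X$ have degree one and the vertices of $R$ have degree two. Each component is a $T$-path, a circuit of length at least three in $R$, or a doubled edge in $R$.

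Fix such a multiset. The pairings that produce it can be chosen independently on its components, so their total contribution is a product with one factor per component.

A doubled edge $e=uv$ arises only from the pairs $uv'$ and $u'v$. Its factor is $x_e^2$.

Now let $Q$ be a path or a circuit. To specify a pairing, each vertex of $Q$ in $R$ chooses which of its two edges receives its primed index. No edge may be chosen by both ends, because $A_{u'v'}=0$. A chosen edge contributes $x_e$, and an unchosen edge contributes $\gamma_ex_e$.

*Case 1: $Q$ is a circuit.* It has as many vertices as edges, so every edge is chosen. Either every vertex chooses the next edge around $Q$, or every vertex chooses the previous one. The two contributions are equal, so the factor is zero.

*Case 2: $Q$ is a path.* It has one more edge than internal vertices, so exactly one edge $f$ is unchosen. For each $f$ there is exactly one such pairing, in which every internal vertex chooses its edge leading away from $f$. The factor is

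$$\Big(\sum_{f\in Q}\gamma_f\Big)\prod_{e\in Q}x_e=\gamma(Q)\prod_{e\in Q}x_e.$$

Thus a multiset contributes only if it has no circuit and all its paths are non-zero. It is then a path-matching $K$ with $X(K)=X$, and its contribution is the term in (1). ∎

### The exchange theorem

We use the quadratic identity for Pfaffians [10], [27]. In characteristic two it says that, for an alternating matrix $M$ and index sets $I,J$ of odd size,

$$\sum_{t\in I\triangle J}\operatorname{Pf}M[I\triangle\{t\}]\;\operatorname{Pf}M[J\triangle\{t\}]=0.\tag{2}$$

**Proof of Theorem 1.4:** Write $p_X$ for the polynomial in (1). For a polynomial $p$, let $\deg_c p$ be the maximum of $c\psi$ over its monomials $x^\psi$, with $\deg_c0=-\infty$. Then $\deg_c(pq)=\deg_cp+\deg_cq$, and Theorem 1.2 gives $\mu(X)=\deg_cp_X$.

Apply (2) to $A$, with $I=(X\triangle\{s\})\cup R\cup R'$ and $J=(Y\triangle\{s\})\cup R\cup R'$. Here $I\triangle J=X\triangle Y$. Separating the term $t=s$, we get

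$$p_Xp_Y=\sum_{t\in(X\triangle Y)\setminus\{s\}}p_{X\triangle\{s,t\}}\;p_{Y\triangle\{s,t\}}.$$

The left side is non-zero. So some term on the right has $c$-degree at least $\mu(X)+\mu(Y)$, as required. ∎

### The rank formula

**Proof of Theorem 1.6:** Regard $A$ as an alternating form, and its indices as basis vectors. For each $v\in R$, adjoin indeterminates $\alpha_v,\beta_v$ to $F$, and replace the basis vectors $v,v'$ by $v+\alpha_vv'$ and $v+\beta_vv'$. The rank of $A$ is the largest order of a nonsingular principal submatrix in this new basis.

Consider any principal submatrix. A vertex $v\in R$ is of one of three kinds.

- Neither of its vectors is kept. This amounts to deleting $v$.
- Both are kept. We change back to $v,v'$, which does not affect singularity.
- Only one is kept, say $v+\alpha_vv'$. By the definition of $A$, this amounts to making $v$ a terminal and adding $\alpha_v$ to the label of every edge at $v$.

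The submatrix is thus the matrix of a modified instance, with labels in $F(\alpha,\beta)$. By Theorem 1.2 it is nonsingular if and only if that instance has a perfect path-matching.

A path that ends at a new terminal has an indeterminate in its label, so it is non-zero. A path between original terminals keeps its label. Hence, as the submatrix varies, the perfect path-matchings of the modified instances are exactly the partial path-matchings of $G$.

Finally, in such a path-matching $K$, the number of vectors kept at a vertex equals the sum of $\psi^K$ over its edges. The order of the submatrix is therefore $2\psi^K(E)$. ∎

## 4 Other groups and other fields

Suppose that $g\in\Gamma$ and $g^2\ne1$. We work in the cyclic group generated by $g$, written additively, so that $2g\neq0$.

A *triangle gadget* has three mutually adjacent vertices $u,v,w\in R$, four distinct terminals $a,b,a',b'$, and four further edges $av$, $a'w$, $ub$, $ub'$. Its labels are

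$$\gamma(v,w)=g,\qquad\gamma(u,b)=g,\qquad\gamma(u,b')=-g,$$

and its other edges have label zero.

**Lemma 4.1** *The feasible sets of a triangle gadget are*

$$\{a,b\},\qquad\{a',b'\},\qquad\{b,b'\},\qquad\{a,b,a',b'\}.$$

**Proof:** A triangle has no perfect matching, so there is at least one path.

Suppose that there is exactly one. It must contain one or three vertices of the triangle. The only $T$-path containing one is $b\,u\,b'$. It has label $-2g$, and the edge $vw$ completes it to a path-matching. The $T$-paths containing all three are as follows.

| Path | Label |
|---|---|
| $a\,v\,w\,u\,b$ | $2g$ |
| $a'\,w\,v\,u\,b'$ | $-2g$ |
| $a\,v\,w\,u\,b'$ | $0$ |
| $a'\,w\,v\,u\,b$ | $0$ |
| $a\,v\,u\,w\,a'$ | $0$ |

So the feasible pairs are the three stated. The set of all four terminals is feasible by the paths $b\,u\,b'$ and $a\,v\,w\,a'$, whose labels are $-2g$ and $g$. ∎

**Remark** Take $X=\{a,b\}$, $Y=\{a',b'\}$ and $s=b$. The candidates for $X\triangle\{s,t\}$ are $\emptyset$, $\{a,a'\}$ and $\{a,b'\}$, and none is feasible. Hence the exchange property holds for all $\Gamma$-labelled graphs if and only if $g^2=1$ for all $g\in\Gamma$. This statement needs no complexity assumption.

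The reduction passes through matching with forcing pairs of edges, a problem studied in [9]. We include the argument for the form that we need.

**Proof of Theorem 1.1(b):** The problem is in NP, since checking a path requires only the order of the fixed element $g$.

Given an instance of 3-SAT, construct a bipartite graph $B$ with sides of equal size. It has a component for each variable and for each clause.

- For a variable, take an even circuit with at least four edges, and with at least twice as many edges as the variable has occurrences. Its two perfect matchings represent the two truth values.
- For a clause, take vertices $p_0,\dots,p_3$ and $q_0,\dots,q_3$, with edges $f_i=p_iq_i$, $p_0q_i$ and $p_iq_0$ for $i=1,2,3$. This component has three perfect matchings. The $i$th omits $f_i$ and contains the other two edges $f_j$.

Pair the edge $f_i$ of each clause with an edge of the circuit of its $i$th variable. Choose that edge from the matching that makes the literal true, using different edges for different occurrences. Then the formula is satisfiable if and only if $B$ has a perfect matching containing at least one edge of every pair.

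Now construct $G$, with $T=V(B)$. Keep each unpaired edge of $B$, and label it $g$ in one direction. Replace each pair $ab,a'b'$ by a triangle gadget, where $a,a'$ are on the first side of $B$ and $b,b'$ are on the second.

A perfect matching of $B$ that meets every pair gives a perfect path-matching of $G$, by Lemma 4.1.

Conversely, consider a perfect path-matching of $G$. Each path is an unpaired edge or lies in one gadget, so each gadget covers one of the sets in Lemma 4.1. Every unpaired edge, and every one of these sets except $\{b,b'\}$, has equally many terminals on the two sides. The set $\{b,b'\}$ has more on the second side. Since the sides have equal size, no gadget covers exactly $\{b,b'\}$. Each gadget therefore covers the ends of one or both edges of its pair, and we obtain the required perfect matching of $B$. ∎

### The characteristic

**Proof of Theorem 1.5:** Let $G[R]$ be the complete graph on $\{u_1,u_2,u_3,z\}$. For $i,a\in\{1,2,3\}$, add a terminal $t_{ia}$ of class $a$, adjacent only to $u_i$. Put $T_i=\{t_{i1},t_{i2},t_{i3}\}$. We use the following facts.

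1. The empty set is feasible.
2. A pair $\{t_{ia},t_{jb}\}$ is feasible if and only if $i\ne j$ and $a\ne b$. If $i=j$, the only available path leaves a triangle.
3. No feasible set contains a whole $T_i$, since its three terminals have the same unique neighbour.
4. The set $X=\{t_{ia}:i\le3,\ a\le2\}$ is not feasible. Each $u_i$ would lie on a path between its own two terminals, leaving $z$ uncovered.

Suppose that the feasible sets are represented by an alternating matrix $C$ over some field. By fact 1 and a principal pivot [3], we may assume that $X_0=\emptyset$. Fact 2 then says that the entry of $C$ in position $t_{ia}t_{jb}$ is non-zero exactly when $i\neq j$ and $a\ne b$.

**Claim** *For each $i$, the three rows of $C$ indexed by $T_i$ satisfy a linear relation with all coefficients non-zero.*

Suppose that the rows are independent. Since $C[T_i]=0$, there is a set $Y\subseteq T\setminus T_i$ of three columns with $C[T_i,Y]$ nonsingular. Then $C[T_i\cup Y]$ is nonsingular, contrary to fact 3. So a nontrivial relation exists.

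For any two of the three rows, some column is non-zero in those two and zero in the third. Hence, if one coefficient of the relation vanished, all three would. This proves the claim.

Scale the rows, and the corresponding columns, by these coefficients. This does not change the represented family. For $i\ne j$, the block $C[T_i,T_j]$ now has zero diagonal, zero row sums and zero column sums. It therefore equals $d_{ij}S$, where $d_{ij}\ne0$ and

$$S=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$

Both $C$ and $S$ are skew-symmetric, so $d_{ij}=d_{ji}$. Let $D=(d_{ij})$, with zero diagonal. Then

$$C[X]=D\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\det C[X]=(\det D)^2=4(d_{12}d_{13}d_{23})^2.$$

By fact 4 this determinant is zero. Hence the field has characteristic two. ∎

**Corollary 4.2** *No instance with two classes has the same family of feasible sets as the instance of Theorem 1.5.*

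**Proof:** Suppose that one does, with classes $U_1,U_2$. Let $M$ be its Tutte matrix over $\mathbf Q(x)$. By [8, Theorem 2.2], a set $X_1\cup X_2$ with $X_i\subseteq U_i$ is feasible if and only if $M[R\cup X_1,R\cup X_2]$ is square and nonsingular.

The empty set is feasible, so $M[R]$ is invertible. Let $N$ be its Schur complement in $M[R\cup U_1,R\cup U_2]$. Then $X_1\cup X_2$ is feasible if and only if $N[X_1,X_2]$ is square and nonsingular. So

$$\begin{pmatrix}0&N\\-N^{\mathsf T}&0\end{pmatrix}$$

represents the family in characteristic zero, contradicting Theorem 1.5. ∎
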